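\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hil}{\mathcal H}
\newcommand{\Dm}[1]{D^{\mathrm{meas}}_{#1}}
\newcommand{\Qm}[1]{Q^{\mathrm{meas}}_{#1}}
\newcommand{\ep}{\varepsilon}

\title{One measurement attains every measured R\'enyi divergence\\
of order $\alpha\ge 1/2$ within ten bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for any two states on a separable Hilbert space there is a single
measurement, with countably many outcomes, that attains the measured R\'enyi
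divergences of all orders $\alpha\in[1/2,+\infty]$ up to an additive loss of
$\log 625$, which is less than ten bits. The same measurement preserves the
purified-distance smooth max-relative entropy up to the same loss, for all values
of the smoothing parameter at once. We also determine, up to a universal factor,
the trade-off between the orders in $(0,1)$. It follows that a set of orders in
$\mathbb R\setminus\{0,1\}$ is jointly attainable, with losses independent of the
states, if and only if it does not meet both $(0,1/2)$ and $(1/2,1)$.

As a by-product, the measured relative entropy is given within ten bits by an
explicit integral of fidelities.
\end{abstract}

\section{Introduction}

A measurement $M=\{M_x\}_x$ turns two quantum states $\rho$ and $\sigma$ into
probability distributions $p_x=\Tr\rho M_x$ and $q_x=\Tr\sigma M_x$. The
distinguishability that survives is recorded by
\begin{equation}
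Q_\alpha(M):=\sum_x p_x^{\alpha}q_x^{1-\alpha},\qquad
D_\alpha(M):=\frac{1}{\alpha-1}\log Q_\alpha(M),
\end{equation}
with the usual limits at $\alpha=1$ and $\alpha=+\infty$. No single order tells
the whole story. The error exponents of testing $p$ against $q$ involve all of
them, and so does the comparison of experiments in large samples \cite{MPST}.
The best value at a given order is the measured R\'enyi divergence
$\Dm{\alpha}(\rho\|\sigma):=\sup_M D_\alpha(M)$ \cite{Donald,HP,BFT}.

Mosonyi and Ogawa \cite{MO} proved that in finite dimension and for $\alpha>1$,
\begin{equation}\label{regularization}
\lim_{n\to\infty}\frac1n\Dm{\alpha}(\rho^{\otimes n}\|\sigma^{\otimes n})
=D_\alpha^*(\rho\|\sigma):=\frac{1}{\alpha-1}\log\Tr\Big(
\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha},
\end{equation}
where $D^*_\alpha$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. The case
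$\alpha=1$ goes back to \cite{HP}, and the range $[1/2,1)$ is covered by
\cite{HT}. The measurement behind \eqref{regularization} comes from pinching
\cite{Hayashi}, and it is the same for every order. Its guarantee deteriorates
with the number of distinct eigenvalues of the reference state or, in refined
versions, with the spread of its spectrum \cite{TH,MM}. For a single copy, the
appendix of \cite{MO} observes that the endpoints $\alpha=1/2$ and
$\alpha=+\infty$ are attained exactly, each by a measurement of its own. Between
the endpoints, $\Dm{\alpha}<D_\alpha^*$ for non-commuting invertible states
\cite{BFT}, so the single-copy benchmark has to be $\Dm{\alpha}$.

This suggests the following question. \emph{Does the order have to be chosen
before measuring, or is there one measurement that is nearly optimal at all
orders, with a loss that depends neither on the states nor on the dimension?}
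The measurement that attains the fidelity \cite{FC} does not qualify. On tensor
powers of non-commuting invertible states it is equivalent to a product
measurement, so by \eqref{regularization} it loses an amount linear in $n$ at
every order in $(1/2,+\infty)$. Choosing at random among optimal measurements does
not solve the problem either. This averages $Q_\alpha$, and for $\alpha<1$ one bad
component can dominate the average.

In this paper we answer the question for states on any separable Hilbert space,
allowing measurements with countably many outcomes. We construct a measurement
$M$, depending on $\rho$ and $\sigma$, such that
\begin{equation}\label{intro main}
D_\alpha(M)\ge \Dm{\alpha}(\rho\|\sigma)-\log 625
\qquad\text{for all }\alpha\in[1/2,+\infty]
\end{equation}
(Theorem \ref{thm:simultaneous}). The same $M$ satisfies
$D_{\max}^{\ep}(p\|q)\ge D_{\max}^{\ep}(\rho\|\sigma)-\log625$ for all
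$\ep\in[0,1)$, where the smoothing is in purified distance. The smoothing parameter
is the same on both sides, in contrast with the usual relations between smooth
divergences \cite{TH,RLD}.

Simultaneous attainability lets us exchange a supremum over measurements with an
integral. This yields formulas for the measured divergences up to a constant
(Theorem \ref{thm:integral}). For instance, with
$F(\rho,\sigma):=\|\sigma^{1/2}\rho^{1/2}\|_1$,
\begin{equation}\label{intro integral}
\Dm{1}(\rho\|\sigma)\le
2\int_0^1\frac{1-F\big(t\rho+(1-t)\sigma,\sigma\big)}{t^2\sqrt{1-t}}\,dt
\le \Dm{1}(\rho\|\sigma)+\log625 .
\end{equation}
This may be compared with Frenkel's formula \cite{Frenkel} and its developments
\cite{HiT,LHC}, in which an integral of trace norms gives Umegaki's relative
entropy. We also show that $\Dm{1}$ is, up to a constant, an average of smooth
max-relative entropies (Corollary \ref{cor:average}).

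The bound $1/2$ in \eqref{intro main} cannot be lowered, and we determine what
happens below it. Let $\Qm{\alpha}$ be the optimal value of $Q_\alpha(M)$. By
log-convexity in $\alpha$, every measurement satisfies
\begin{equation}\label{intro tradeoff}
Q_\alpha(M)\ge\max\big\{\Qm{\alpha},\ \gamma^{\alpha-1/2}F(\rho,\sigma)\big\},
\qquad\alpha\in(0,1),
\end{equation}
for some $\gamma>0$. We prove that this is the only obstruction
(Theorem \ref{thm:tradeoff}). For every $\gamma>0$, some measurement satisfies the
reverse inequality up to a universal factor. It is also optimal at every order
outside $[0,1]$, up to a factor that depends only on the order. This classifies the
jointly attainable subsets of $\mathbb R\setminus\{0,1\}$
(Corollary \ref{cor:sets}).

Besides the pinching results above, the closest earlier work we know of is by Ji
and Regula \cite[Corollary 2]{JR}. Building on \cite{LTT}, they show that one
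sequence of measurements attains both $D(\rho\|\sigma)$ and $D(\sigma\|\rho)$ to
first order in the number of copies. We are not aware of earlier dimension-free
bounds of the form \eqref{intro main}, or of an earlier description of the
trade-off \eqref{intro tradeoff}.

\section{Preliminaries}

All Hilbert spaces are separable and all logarithms are natural. The trace norm and
the Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$, and
$\langle w,a\rangle:=\Tr w^*a$. A \emph{pair} $(\rho,\sigma)$ consists of two
positive trace-class operators on a Hilbert space $\hil$, not necessarily
normalized. A \emph{test} is an operator $0\le T\le I$. A \emph{measurement} is a
countable family of positive operators that sum strongly to $I$.

By \emph{weights} we mean two summable non-negative sequences $(p,q)$. A
measurement has the weights $p_x=\Tr\rho M_x$, $q_x=\Tr\sigma M_x$. We put
$y_x:=\sqrt{q_x/p_x}$, and sums that contain $y_x$ run over $p_x>0$. Thus
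\[
Q_\alpha(p\|q)=\sum_xp_x\,y_x^{2-2\alpha}\quad(\alpha>0),\qquad
Q_\alpha(p\|q)=Q_{1-\alpha}(q\|p),
\]
where the second identity is the definition for $\alpha<0$. For probability
distributions, $D_1=-2\sum_xp_x\log y_x$ and $D_\infty=\sup_{\alpha>1} D_\alpha$.
Infinite values are allowed throughout. We write $\Qm{\alpha}$ for
$\inf_MQ_\alpha(M)$ if $\alpha\in(0,1)$, and for $\sup_MQ_\alpha(M)$ if
$\alpha\notin[0,1]$. Merging all but finitely many outcomes shows that these values
do not change if $M$ is required to be finite. For $c>0$, let
\begin{equation}
K_{p,q}(c):=\sum_x\min\{p_x,\,2c\sqrt{p_xq_x}\}=\sum_xp_x\min\{1,2cy_x\}.
\end{equation}
We write $K_M$ when $(p,q)$ are the weights of $M$.

If $\rho=aa^*$ and $\sigma=bb^*$ with Hilbert--Schmidt operators $a,b$, then
$F(\rho,\sigma)=\|b^*a\|_1$. We will use the theorem of Alberti \cite{Alberti} and
Fuchs and Caves \cite{FC} that
\begin{equation}\label{FC}
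F(\rho,\sigma)=\inf_M\sum_x\sqrt{p_xq_x}=\Qm{1/2}.
\end{equation}
If $F(\rho,\sigma)=0$, the infimum is attained by the support projection of $\rho$
and its complement. For a bounded operator $T$, let
\[
\nu(T):=\|b^*Ta\|_1 .
\]
This is a seminorm. It is continuous along bounded strongly convergent sequences,
since $\nu(T)\le\|b\|_2\|Ta\|_2$. For $E\ge0$, H\"older's inequality gives
$\nu(E)\le\sqrt{\Tr\rho E\,\Tr\sigma E}$.

For a test $E$, put $\rho_E:=E^{1/2}\rho E^{1/2}$ and
$\sigma_E:=E^{1/2}\sigma E^{1/2}$, so that $F(\rho_E,\sigma_E)=\nu(E)$. To
\emph{refine} $E$ by a measurement $\{N_x\}_x$ is to replace it with the operators
$E^{1/2}N_xE^{1/2}$. Their weights are those of $\{N_x\}_x$ on the pair
$(\rho_E,\sigma_E)$.

For states $\rho,\sigma$ and $\ep\in[0,1)$, the smooth max-relative entropy
\cite{Datta,Tomamichel} is
\[
D^\ep_{\max}(\rho\|\sigma):=\log\inf\big\{\lambda:\ \exists\,\omega,\
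0\le\omega\le\lambda\sigma,\ \Tr\omega\le1,\ F(\rho,\omega)^2\ge1-\ep^2\big\}.
\]
It does not increase under measurements. For probability distributions, regarded as
diagonal operators, $\omega$ may be taken diagonal.

\section{Simultaneous attainability}

\subsection{A variational quantity}

Let $h(t):=1-(1-t)_+^2$ for $t\ge0$, and define
\begin{equation}\label{H def}
H(c)=H_{\rho,\sigma}(c):=\inf_M\sum_xp_x\,h(cy_x),\qquad c>0 .
\end{equation}
This does not change when the pair is embedded isometrically into a larger space.
Since $h(t)\le\min\{1,2t\}$, we have
\begin{equation}\label{H le K}
H(c)\le K_M(c)\qquad\text{for every measurement }M .
\end{equation}
The first equality below belongs to a known family of variational formulas
\cite{Matsumoto,BFT}. We give a proof that covers the other two as well.

\begin{lemma}\label{lemma:H}
Let $\rho=aa^*$ and $\sigma=bb^*$. Then
\begin{align}
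H(c)&=\inf_{X\ge0}\big\{\Tr\rho(I+X)^{-1}+c^2\Tr\sigma X\big\}\label{H X}\\
&=\sup_{0\le\omega\le c^2\sigma}\big\{2F(\rho,\omega)-\Tr\omega\big\}\label{H omega}\\
&=\inf_z\big\{\|a-z\|_2^2+2c\,\|b^*z\|_1\big\},\label{H z}
\end{align}
where $X$ is bounded and $z$ is Hilbert--Schmidt.
\end{lemma}
\begin{proof}
We show that $H(c)\le\eqref{H X}\le\eqref{H omega}\le\eqref{H z}\le H(c)$.

In \eqref{H X} we may assume that $X$ has finite spectrum, by norm approximation.
Measuring $X$ and using $p\,h(c\sqrt{q/p})=\inf_{s\ge0}\{p/(1+s)+c^2qs\}$ gives the
first inequality.

Next, $\Tr\rho(I+X)^{-1}$ is the maximum of
$2\operatorname{Re}\langle w,a\rangle-\|w\|_2^2-\Tr Xww^*$ over the weakly compact
ball $\|w\|_2\le\|a\|_2$. This function is affine in $X$, and concave and weakly
upper semicontinuous in $w$. By the minimax theorem \cite{Sion}, we may take the
infimum over $X$ first. It is $-\infty$ unless $ww^*\le c^2\sigma$, in which case it
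equals $2\operatorname{Re}\langle w,a\rangle-\|w\|_2^2\le2F(\rho,ww^*)-\Tr ww^*$.
This gives the second inequality.

For the third, let $\omega\le c^2\sigma$. Then $z^*\omega z\le c^2z^*\sigma z$, and
so
\[
2F(\rho,\omega)\le2\|\omega^{1/2}(a-z)\|_1+2\|\omega^{1/2}z\|_1
\le\Tr\omega+\|a-z\|_2^2+2c\|b^*z\|_1 .
\]

Finally, given $M$, let $t_x:=(1-cy_x)_+$, with $t_x:=0$ if $p_x=0$. Put
$T:=\sum_xt_xM_x$ and $z:=Ta$. Since $(I-T)^2\le\sum_x(1-t_x)^2M_x$ and
$\nu(M_x)\le\sqrt{p_xq_x}$, the expression in \eqref{H z} is at most
$\sum_xp_x[(1-t_x)^2+2ct_xy_x]=\sum_xp_xh(cy_x)$.
\end{proof}

\subsection{Construction of the measurement}

We now reverse \eqref{H le K}, for all $c$ at once. In \eqref{H X} the first term
is monotone in $X$ and the second is linear. Optimizers for different scales can
therefore be added without increasing the first term, and this produces a nested
family of tests. We then thin out the family and refine what remains. Selecting
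scales along a geometric progression is a standard device of real interpolation
theory \cite{BK}.

\begin{theorem}\label{thm:adapted}
For every pair $(\rho,\sigma)$ there is a measurement $M$ such that
\begin{equation}\label{adapted}
K_M(c)\le H(25c)\qquad\text{for all }c>0 .
\end{equation}
\end{theorem}
\begin{proof}
Write $F:=F(\rho,\sigma)$. If $F=0$, then some measurement has $K_M=0$. So assume
$F>0$, and fix $\theta>1$ with $24\,\theta^{3/2}=25$.

\emph{Step 1: a chain of tests.} For $s>0$, let
\[
e(s):=\inf\{\Tr\rho(I+X)^{-1}:\ X\ge0,\ \Tr\sigma X\le s\}.
\]
This function is convex and non-increasing, and it tends to $0$ at infinity. It is
positive, since $F^2\le\Tr\rho(I+X)^{-1}\cdot\Tr\sigma(I+X)$. Hence it is strictly
decreasing, and for every $k\in\mathbb Z$ we can choose $X_k\ge0$ with
\[
\Tr\sigma X_k\le\theta2^k,\qquad \Tr\rho(I+X_k)^{-1}\le e(2^k).
\]

For a bounded $Y\ge0$, let $T:=I-(I+2Y)^{-1}$. We can write $T=u(Y)v(Y)$ with
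\[
u(y)^2=\frac1{1+y}-\frac1{1+2y},\qquad v(y)^2=\frac{4y(1+y)}{1+2y}\le4y .
\]
H\"older's inequality gives $2c\,\nu(T)\le\Tr\rho\,u(Y)^2+c^2\Tr\sigma\,v(Y)^2$,
and therefore
\begin{equation}\label{soft test}
\Tr\rho(I-T)+2c\,\nu(T)\le\Tr\rho(I+Y)^{-1}+4c^2\Tr\sigma Y .
\end{equation}
Apply this to $Y=X_m+\dots+X_k$, where $m\le k$. Then $Y\ge X_k$ and
$\Tr\sigma Y\le\theta2^{k+1}$. The corresponding tests increase when $m$ decreases
and when $k$ increases. Letting $m\to-\infty$, we obtain strong limits $T_k$ with
$T_k\le T_{k+1}$ and
\[
\Tr\rho(I-T_k)+2c\,\nu(T_k)\le e(2^k)+8\theta c^22^k,\qquad c>0 .
\]
Given $X\ge0$, choose $k$ with $2^{k-1}<\Tr\sigma X\le2^k$, or let $k\to-\infty$ if
$\Tr\sigma X=0$. By \eqref{H X},
\begin{equation}\label{chain}
\inf_k\big\{\Tr\rho(I-T_k)+2c\,\nu(T_k)\big\}\le H(4\sqrt\theta\,c).
\end{equation}

\emph{Step 2: thinning and refinement.} The family
$\mathcal C:=\{0,I\}\cup\{T_k\}_k$ is totally ordered. For $i\ge0$, let
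\[
S_i:=\sup\{T\in\mathcal C:\ \nu(T)\le2^{-i}F\},
\]
which is the strong limit of an increasing sequence from this set. Then
$I=S_0\ge S_1\ge\cdots$ and $\nu(S_i)\le2^{-i}F$. The limit $S_\infty$ has
$\nu(S_\infty)=0$. The operators $E_i:=S_i-S_{i+1}$ and $S_\infty$ form a
measurement, and $\nu(E_i)\le\frac32\,2^{-i}F$. By \eqref{FC}, we can refine each
$E_i$ so that the sum of $\sqrt{p_xq_x}$ over its pieces is at most
$\frac32\theta\,2^{-i}F$. We refine $S_\infty$ so that this sum is $0$. Let $M$ be
the resulting measurement.

In $K_M(c)$, bound the terms that come from $E_0,\dots,E_{i-1}$ by $p_x$, and all
other terms by $2c\sqrt{p_xq_x}$. This gives
\[
K_M(c)\le\Tr\rho(I-S_i)+6\theta c\,2^{-i}F,\qquad i\ge0 .
\]
Fix $k$. If $\nu(T_k)>0$, take the largest $i\ge0$ with $\nu(T_k)\le2^{-i}F$, or
$i=0$ if there is none. Then $S_i\ge T_k$ and $2^{-i}F<2\nu(T_k)$. If $\nu(T_k)=0$,
then $S_i\ge T_k$ for all $i$, and we let $i\to\infty$. In both cases,
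\[
K_M(c)\le\Tr\rho(I-T_k)+12\theta c\,\nu(T_k).
\]
Now \eqref{chain}, with $6\theta c$ in place of $c$, gives \eqref{adapted}.
\end{proof}

We say that a measurement satisfying \eqref{adapted} is \emph{adapted} to
$(\rho,\sigma)$. It beats every competitor after a rescaling of the likelihood
ratio.

\begin{corollary}\label{cor:concave}
Let $M$ be adapted to $(\rho,\sigma)$, with weights $(p,q)$. Let $(p',q')$ be any
weights with $H\le K_{p',q'}$. Then
\begin{equation}\label{concave}
\sum_xp_x\,g(y_x)\le\sum_xp'_x\,g(25y'_x)
\end{equation}
for every continuous, non-decreasing, concave $g$ on $[0,+\infty)$ with $g(0)=0$. In
particular,
\begin{equation}\label{Q transfer}
Q_\alpha(M)\le25\,Q_\alpha(p'\|q'),\qquad\alpha\in[1/2,1).
\end{equation}
If $(p',q')$ are the weights of a measurement on $(\rho,\sigma)$, then
\eqref{concave} holds for every non-decreasing concave $g$ on $(0,+\infty)$, with
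$g(0):=g(0+)\ge-\infty$.
\end{corollary}
\begin{proof}
The inequality $K_M(c)\le K_{p',q'}(25c)$ is \eqref{concave} for
$g(y)=\min\{y,1/(2c)\}$, and $c\to0$ gives it for $g(y)=y$. Every $g$ of the first
kind is a positive mixture of these functions. Taking $g(y)=y^{2-2\alpha}$ gives
\eqref{Q transfer}.

The weights of a measurement satisfy $H\le K_{p',q'}$ by \eqref{H le K}, and
$\sum_xp'_x=\sum_xp_x$. Hence \eqref{concave} holds for $y\mapsto g(y+\delta)$,
$\delta>0$. These functions have an affine upper bound and
$\sum_xp_xy_x$, $\sum_xp'_xy'_x$ are finite, so we can let $\delta\searrow0$ by
monotone convergence.
\end{proof}

\begin{theorem}[simultaneous attainability]\label{thm:simultaneous}
Let $\rho,\sigma$ be states and let $M$ be adapted to them, with weights $(p,q)$.
Then
\begin{align}
D_\alpha(M)&\ge\Dm{\alpha}(\rho\|\sigma)-\log625,&&\alpha\in[1/2,+\infty],
\label{all orders}\\
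D^\ep_{\max}(p\|q)&\ge D^\ep_{\max}(\rho\|\sigma)-\log625,&&\ep\in[0,1).
\label{all eps}
\end{align}
\end{theorem}
\begin{proof}
Apply \eqref{concave} to an arbitrary second measurement, with
$g(y)=y^{2-2\alpha}$ for $\alpha\in[1/2,1)$, $g(y)=\log y$ for $\alpha=1$, and
$g(y)=-y^{2-2\alpha}$ for $\alpha>1$. In each case, replacing $y'$ by $25y'$ lowers
the divergence by $\log625$. This proves \eqref{all orders} for finite $\alpha$, and
a supremum over $\alpha$ gives it for $\alpha=+\infty$.

For \eqref{all eps}, let
\[
\Phi_{\rho,\sigma}(c):=\max\{F(\rho,\omega):\ 0\le\omega\le c^2\sigma,\ \Tr\omega\le1\}.
\]
The maximum exists because the order interval is compact in trace norm. The
fidelity is concave in $\omega$, and the trace constraint is strictly feasible.
Lagrange duality, followed by the substitution $\omega\mapsto\omega/\lambda^2$ and
\eqref{H omega}, gives
\[
2\Phi_{\rho,\sigma}(c)
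=\inf_{\lambda>0}\ \sup_{0\le\omega\le c^2\sigma}
\{2F(\rho,\omega)-\lambda\Tr\omega+\lambda\}
=\inf_{\lambda>0}\{\lambda+\lambda^{-1}H_{\rho,\sigma}(\lambda c)\}.
\]
The same formula holds for the diagonal pair $(p,q)$, and
$H_{p,q}(c)\le K_M(c)\le H_{\rho,\sigma}(25c)$. Hence
$\Phi_{p,q}(c)\le\Phi_{\rho,\sigma}(25c)$ for all $c$. The assertion follows, since
$D^\ep_{\max}$ is the infimum of $2\log c$ over $\Phi(c)^2\ge1-\ep^2$.
\end{proof}

\subsection{Integral representations}

For states $\rho,\sigma$, define
\[
j(t):=2t\big(\sqrt{1+t^2}-t\big),\qquad
J(c):=2c\,\big[F(\rho+c^2\sigma,\sigma)-c\big].
\]
Since $1-j(t)=(\sqrt{1+t^2}-t)^2$, the function $j$ is concave and increases from
$0$ to $1$. Moreover, $j(t)\sim2t$ at $0$ and $1-j(t)\sim1/(4t^2)$ at infinity.
Applying \eqref{FC} to the pair $(\rho+c^2\sigma,\sigma)$ gives
\[
J(c)=\inf_M\sum_xp_x\,j(cy_x).
\]
Thus $J$ is an analogue of $H$ that can be evaluated in closed form.

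\begin{theorem}\label{thm:integral}
The bounds \eqref{intro integral} hold for all states $\rho,\sigma$. Furthermore,
let either $(g,G)=(j,J)$ and $\alpha\in(1/2,1)\cup(1,2)$, or $(g,G)=(h,H)$ and
$\alpha\in(1/2,1)\cup(1,+\infty)$. Put $\chi:=0$ for $\alpha<1$ and $\chi:=1$ for
$\alpha>1$. Then
\begin{equation}\label{Mellin}
\Dm{\alpha}(\rho\|\sigma)\le\frac{1}{\alpha-1}\log
\frac{\int_0^\infty(G(c)-\chi)\,c^{2\alpha-3}\,dc}
{\int_0^\infty(g(c)-\chi)\,c^{2\alpha-3}\,dc}
\le\Dm{\alpha}(\rho\|\sigma)+\log625 .
\end{equation}
\end{theorem}
\begin{proof}
Write $G_N(c):=\sum_xp_xg(cy_x)$ for a measurement $N$, and let $M$ be adapted to
$(\rho,\sigma)$. By \eqref{concave},
\begin{equation}\label{G sandwich}
G_M(c/25)\le G(c)\le G_N(c)\qquad\text{for all }c\text{ and }N .
\end{equation}
In the stated ranges, the denominator in \eqref{Mellin} is finite and non-zero, and
the middle expression is a non-increasing functional of $G$. By Tonelli's theorem
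and the substitution $c\mapsto c/y_x$, its value is $D_\alpha(N)$ at $G_N$, and
$D_\alpha(M)+\log625$ at $G_M(\cdot/25)$. Now \eqref{G sandwich} gives
\eqref{Mellin}.

For $\alpha=1$ we use Frullani's integral
$\int_0^\infty[j(c)-j(cy)]\,dc/c=-\log y$. Its integrand has a constant sign, and
$\sum_xp_x(\log y_x)_+<\infty$, so it can be summed over the outcomes. The same
argument then applies to
\[
2\int_0^\infty\big[j(c)-J(c)\big]\frac{dc}{c}
=4\int_0^\infty\Big[\sqrt{1+c^2}-F(\rho+c^2\sigma,\sigma)\Big]dc .
\]
The substitution $t=1/(1+c^2)$ turns this into the integral in
\eqref{intro integral}.
\end{proof}

\begin{corollary}\label{cor:average}
For all states $\rho,\sigma$,
\[
\Dm{1}(\rho\|\sigma)-8\le\int_0^1D_{\max}^{\sqrt\ep}(\rho\|\sigma)\,d\ep
\le\Dm{1}(\rho\|\sigma)+8 .
\]
\end{corollary}
\begin{proof}
By monotonicity under measurements and \eqref{all eps}, and since $1+\log625<8$, it
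suffices to prove
\begin{equation}\label{classical average}
D_1(p\|q)-2-2\log8\le\int_0^1D_{\max}^{\sqrt\ep}(p\|q)\,d\ep\le D_1(p\|q)+1
\end{equation}
for probability distributions. Let $y(v)$, $0<v<1$, be the non-increasing
rearrangement of $y_x$ under $p$, so that $D_1(p\|q)=-2\int_0^1\log y(v)\,dv$.
Define $c(v)$ by $2\log c(v)=D_{\max}^{\sqrt{1-v}}(p\|q)$, and note that
$c(v)^2\ge v$. Taking for $\omega$ the distribution $p$ conditioned on
$\{y_x\ge y(v)\}$ gives $c(v)^2\le1/(v\,y(v)^2)$. This proves the upper bound.

If $p(y_x=0)>0$, then $c(v)=+\infty$ for $v$ near $1$, and the lower bound holds.
Otherwise, for $k\in\mathbb Z$ put
\[
u_k:=p(y_x>2^{-k}),\qquad m_k:=u_{k+1}-u_k,\qquad
\tilde m_k:=\sum_{l\ge k}2^{k-l}m_l .
\]
Then $\sum_km_k=1$ and $\sum_k\tilde m_k=2$. Every diagonal $\omega\le c^2q$ with
$\Tr\omega\le1$ satisfies $F(p,\omega)\le\sqrt{u_k}+c\,2^{-k}\tilde m_k$. For
$u_k<v<u_{k+1}$ we have $y(v)>2^{-k-1}$ and $\sqrt v-\sqrt{u_k}\ge(v-u_k)/2$. Hence
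$c(v)y(v)\ge(v-u_k)/(4\tilde m_k)$. By the log-sum inequality,
\[
\int_0^1\log\big(c(v)y(v)\big)\,dv
\ge\sum_km_k\Big(\log\frac{m_k}{4\tilde m_k}-1\Big)\ge-\log8-1 ,
\]
which is the lower bound in \eqref{classical average}.
\end{proof}

\section{The trade-off across order one half}

Orders below $1/2$ for $(\rho,\sigma)$ correspond to orders above $1/2$ for
$(\sigma,\rho)$. To treat both, we first split the experiment in two. We then use
an adapted measurement on each part, in opposite directions.

\subsection{Splitting a pair}

The split must not disturb the approximate optimizers of \eqref{H z}, in either
direction and at any scale. We arrange this by making the two families of
optimizers exactly orthogonal in a larger space. Auxiliary directions are used in a
similar spirit in Sen's tilting method \cite{Sen}.

\begin{lemma}\label{lemma:split}
For every pair with $F:=F(\rho,\sigma)>0$ there is a test $E$ such that
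\begin{align*}
\Tr\sigma E&\le4F,&
H_{\rho_E,\sigma_E}(c)&\le2H_{\rho,\sigma}(c)+5F\min\{1,2c\},\\
\Tr\rho(I-E)&\le4F,&
H_{\sigma_{I-E},\rho_{I-E}}(c)&\le2H_{\sigma,\rho}(c)+5F\min\{1,2c\}
\end{align*}
for all $c>0$.
\end{lemma}
\begin{proof}
Let $a:=\rho^{1/2}$ and $b:=\sigma^{1/2}$. For $k,l\ge0$, let $z_k$ be the
Hilbert--Schmidt nearest point to $a$ in the closed convex set
$\{z:\|b^*z\|_1\le2^{-k}F\}$. Similarly, let $w_l$ be the nearest point to $b$ in
$\{w:\|w^*a\|_1\le2^{-l}F\}$. Then $z_0=a$ and $w_0=b$. By polar decomposition,
write
\[
b^*z_k=s_k^*r_k,\qquad w_l^*a=(s'_l)^*r'_l,
\]
with $\|r_k\|_2^2,\|s_k\|_2^2\le2^{-k}F$ and $\|r'_l\|_2^2,\|s'_l\|_2^2\le2^{-l}F$.
Define operators from $\hil$ to
$\mathcal K:=\hil\oplus\hil\oplus\ell^2(\hil)\oplus\ell^2(\hil)$ by
\begin{align*}
u_k&:=\big(a-z_k,\ r_0,\ (\delta_{ik}r_k)_{i\ge0},\ (r'_i)_{i\ge0}\big),\\
v_l&:=\big(w_l-b,\ s_0,\ (-s_i)_{i\ge0},\ (-\delta_{il}s'_l)_{i\ge0}\big).
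\end{align*}
Then $\|u_k\|_2^2\le\|a-z_k\|_2^2+4F$ and $\|v_l\|_2^2\le\|b-w_l\|_2^2+4F$.
Moreover,
\[
v_l^*u_k=-(b-w_l)^*(a-z_k)+b^*a-b^*z_k-w_l^*a=-w_l^*z_k .
\]
Thus the operators $\tilde z_k:=(z_k,u_k)$ and $\tilde w_l:=(w_l,v_l)$, from $\hil$
to $\hil\oplus\mathcal K$, satisfy $\tilde w_l^*\tilde z_k=0$ for all $k,l$. Let $P$
be the projection onto the closed span of the ranges of the $\tilde z_k$, so that
$P\tilde z_k=\tilde z_k$ and $P\tilde w_l=0$. Let $V$ be the embedding of $\hil$
into $\hil\oplus\mathcal K$, and put $E:=V^*PV$.

By polar decomposition of $PV$, the pair $(\rho_E,\sigma_E)$ is isometric to the
pair with factors $PVa$ and $PVb$. Since $Vb=\tilde w_0-(0,v_0)$, we have
$\Tr\sigma E=\|PVb\|_2^2\le4F$. Using $\tilde z_k$ in \eqref{H z} gives
\[
H_{\rho_E,\sigma_E}(c)\le\|Va-\tilde z_k\|_2^2+2c\|b^*z_k\|_1
\le2\|a-z_k\|_2^2+4F+2c\,2^{-k}F .
\]
For any $z$ with $b^*z\ne0$, there is a $k$ with $\|a-z_k\|_2\le\|a-z\|_2$ and
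$2^{-k}F\le2\|b^*z\|_1$. If $b^*z=0$, the first of these holds for all $k$, and we
let $k\to\infty$. By \eqref{H z}, we get
$H_{\rho_E,\sigma_E}(c)\le2H_{\rho,\sigma}(c)+4F$. This is the claim for $c\ge1/2$.

Since $PVa=\tilde z_0-P(0,u_0)$, we also have
\[
F(\rho_E,\sigma_E)\le\|b^*a\|_1+\|PVb\|_2\|u_0\|_2\le5F .
\]
Taking $z=PVa$ in \eqref{H z} gives $H_{\rho_E,\sigma_E}(c)\le10cF$, which is the
claim for $c\le1/2$. The statements about $I-E$ follow in the same way, with $I-P$
and $\tilde w_l$ in place of $P$ and $\tilde z_k$.
\end{proof}

\begin{prop}\label{prop:inner}
For every pair and every $\gamma>0$ there is a measurement $M$ with
\[
Q_\alpha(M)\le50\,\Qm{\alpha}+300\,\gamma^{\alpha-1/2}F(\rho,\sigma),
\qquad\alpha\in(0,1).
\]
\end{prop}
\begin{proof}
Replacing $\sigma$ by $\gamma\sigma$ multiplies $Q_\alpha$ by $\gamma^{1-\alpha}$
and $F$ by $\gamma^{1/2}$, so we may assume $\gamma=1$. The case $F=0$ is trivial.
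Otherwise take $E$ from Lemma \ref{lemma:split}. Refine $E$ by a measurement adapted
to $(\rho_E,\sigma_E)$, and refine $I-E$ by one adapted to
$(\sigma_{I-E},\rho_{I-E})$. Let $Q^+_\alpha$ and $Q_\alpha^-$ be the contributions
of the two parts to $Q_\alpha(M)$.

Take the weights of any measurement on $(\rho,\sigma)$, multiply them by $2$, and
add one outcome with weights $(5F,5F)$. By Lemma \ref{lemma:split} and
\eqref{H le K}, the resulting weights satisfy $H_{\rho_E,\sigma_E}\le K_{p',q'}$.
Hence \eqref{Q transfer} gives
\[
Q^+_\alpha\le50\,\Qm{\alpha}+125F,\qquad\alpha\in[1/2,1).
\]
In particular, $Q^+_{1/2}\le175F$. For $\alpha<1/2$, H\"older's inequality gives
$Q_\alpha^+\le(\Tr\sigma E)^{1-2\alpha}(Q^+_{1/2})^{2\alpha}\le175F$. The same
bounds hold for $Q_\alpha^-$ with the two ranges of $\alpha$ interchanged. Adding
them proves the assertion.
\end{proof}

\subsection{Orders outside the unit interval}

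An order outside $[0,1]$ is attained up to a constant factor as soon as the right
outcomes are present with constant weight. We show that they can be included at a
bounded cost for the other orders. Let $d(\alpha)$ be the distance from $\alpha$ to
$[0,1]$.

\begin{lemma}\label{lemma:outer}
For all states $\rho,\sigma$ there is a countable family of positive operators
$E_x$, with sum $E\le I/2$ and weights $(\hat p,\hat q)$, such that
\begin{enumerate}
\item[(a)] $Q_\alpha(\hat p\|\hat q)\ge\frac18\,625^{-d(\alpha)}\Qm{\alpha}$ for
$\alpha\notin[0,1]$;
\item[(b)] $Q_\alpha(\hat p\|\hat q)\le625\,\Qm{\alpha}$ for $\alpha\in(0,1)$;
\item[(c)] the pair $(\rho_{I-E},\sigma_{I-E})$ has a measurement $N$ with
$Q_\alpha(N)\le2^{15}\Qm{\alpha}$ for all $\alpha\in[1/2,1)$, and another with the
same bound for all $\alpha\in(0,1/2]$.
\end{enumerate}
Here $\Qm{\alpha}$ always refers to $(\rho,\sigma)$.
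\end{lemma}
\begin{proof}
Let $M$ be adapted to $(\rho,\sigma)$, and let $m$ be a median of $y_x$ under $p$.
Choose $\lambda_x\in[0,1]$ with $\sum_x\lambda_xp_x=1/2$, equal to $1$ where $y_x<m$
and to $0$ where $y_x>m$ or $p_x=0$. The family consists of the operators
$\frac14\lambda_xM_x$, together with those obtained in the same way from
$(\sigma,\rho)$. Its sum is at most $I/2$.

For $\alpha>1$, the function $y^{2-2\alpha}$ is decreasing, so the first half of
the family contributes at least $Q_\alpha(M)/8$. Thus (a) follows from
\eqref{all orders}, and by symmetry for $\alpha<0$.

For $\alpha\in(0,1)$, put $s:=2-2\alpha\in(0,2)$. The first half contributes at most
$m^s/8$. If $m>0$, apply \eqref{concave} with $g(y)=\min\{y/m,1\}$. For every
measurement with weights $(p',q')$, we get $\sum_xp'_xg(25y'_x)\ge1/2$. Since
$(y/m)^s\ge g(y)^2$, Jensen's inequality gives
$(25/m)^sQ_\alpha(p'\|q')\ge1/4$. Hence $m^s\le2500\,\Qm{\alpha}$. The second half
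is treated symmetrically, and (b) follows.

For (c), let $R:=(I-E)^{1/2}$, so that $\|R^{-1}\|^2\le2$. Fix $c>0$. Let $E'$ be
the sum of those $E_x$ for which $2c\sqrt{\hat p_x\hat q_x}<\hat p_x$, and put
$E'':=E-E'$. Given $z$, let $z':=R^{-1}(z-E'a)$. Then
\[
(Rb)^*z'=b^*z-b^*E'a,\qquad Ra-z'=R^{-1}(a-z-E''a).
\]
Using $\|E''a\|_2^2\le\frac12\Tr\rho E''$, we obtain
\[
\|Ra-z'\|_2^2+2c\|(Rb)^*z'\|_1
\le4\|a-z\|_2^2+2\Tr\rho E''+2c\|b^*z\|_1+2c\,\nu(E').
\]
By \eqref{H z}, it follows that
$H_{\rho_{I-E},\sigma_{I-E}}\le4H_{\rho,\sigma}+2K_{\hat p,\hat q}$. Let $N$ be
adapted to $(\rho_{I-E},\sigma_{I-E})$. By \eqref{H le K}, \eqref{Q transfer} and
(b),
\[
Q_\alpha(N)\le25\,(4+2\cdot625)\,\Qm{\alpha}\le2^{15}\Qm{\alpha},
\qquad\alpha\in[1/2,1).
\]
The second measurement is obtained by interchanging $\rho$ and $\sigma$ in this
argument.
\end{proof}

\subsection{The attainable profiles}

\begin{theorem}\label{thm:tradeoff}
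Let $\rho,\sigma$ be states. Every measurement satisfies \eqref{intro tradeoff} for
some $\gamma>0$. Conversely, for every $\gamma>0$ there is a measurement $M$ with
\begin{align}
Q_\alpha(M)&\le2^{24}\max\big\{\Qm{\alpha},\ \gamma^{\alpha-1/2}F(\rho,\sigma)\big\},
&&\alpha\in(0,1),\label{inner}\\
Q_\alpha(M)&\ge\tfrac18\,625^{-d(\alpha)}\,\Qm{\alpha},
&&\alpha\notin[0,1].\label{outer}
\end{align}
\end{theorem}
\begin{proof}
The first assertion is trivial if $F=0$. Otherwise $\alpha\mapsto\log Q_\alpha(M)$
is finite and convex on $(0,1)$, and it is at least $\log F$ at $1/2$. We take for
$\log\gamma$ a subgradient at that point.

For the converse, take the family of Lemma \ref{lemma:outer}. Complete it to a
measurement by refining $I-E$ according to Proposition \ref{prop:inner}, applied to
$(\rho_{I-E},\sigma_{I-E})$. Then \eqref{outer} follows from (a). By (c), the values
$\Qm{\alpha}$ of that pair for $\alpha\in(0,1)$, its fidelity included, are at most
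$2^{15}$ times those of $(\rho,\sigma)$. Together with (b), this gives
\eqref{inner} with the constant $625+350\cdot2^{15}<2^{24}$.
\end{proof}

Call a set $A\subseteq\mathbb R\setminus\{0,1\}$ \emph{jointly attainable} if there
are constants $0<C_\alpha<\infty$, $\alpha\in A$, with the following property. Any
two states have a measurement $M$ such that
\[
C_\alpha^{-1}\Qm{\alpha}\le Q_\alpha(M)\le C_\alpha\Qm{\alpha}
\qquad\text{for all }\alpha\in A .
\]

\begin{corollary}\label{cor:sets}
A set $A\subseteq\mathbb R\setminus\{0,1\}$ is jointly attainable if and only if it
does not meet both $(0,1/2)$ and $(1/2,1)$.
\end{corollary}
\begin{proof}
For sufficiency, complete the family of Lemma \ref{lemma:outer} by one of the two
measurements in (c). For necessity, suppose that $A$ contains $\alpha_1,\alpha_2$
with $0<\alpha_1<1/2<\alpha_2<1$, and let $\rho,\sigma$ be pure states with fidelity
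$F\in(0,1)$. The measurements $\{\rho,I-\rho\}$ and $\{\sigma,I-\sigma\}$ show that
$\Qm{\alpha}\le F^{1+|2\alpha-1|}$ on $(0,1)$. By log-convexity, joint attainability
would give $F\le Q_{1/2}(M)\le CF^{1+\delta}$, with $C$ and $\delta>0$ independent
of $F$. This fails as $F\to0$.
\end{proof}

\begin{remark}
The errors of the Neyman--Pearson tests behave differently from the smooth
max-relative entropies. There is no constant $C$ such that any two states have a
measurement with
\[
\sum_x\min\{p_x,\lambda q_x\}\le
C\min_{0\le T\le I}\{\Tr\rho(I-T)+\lambda\Tr\sigma T\}
\qquad\text{for all }\lambda>0 .
\]
Indeed, integrating against $\lambda^{\alpha-2}d\lambda$ would make all of $(0,1)$
jointly attainable.
\end{remark}

Since the constants do not depend on the dimension, they disappear in the limit of
many copies. Let $\rho,\sigma$ be invertible states on a finite-dimensional space.
By \eqref{regularization}, $\frac1n\log\Qm{\alpha}$, evaluated on
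$(\rho^{\otimes n},\sigma^{\otimes n})$, converges to
\[
\psi(\alpha):=\begin{cases}
(\alpha-1)D_\alpha^*(\rho\|\sigma),&\alpha\ge1/2,\\
-\alpha\,D^*_{1-\alpha}(\sigma\|\rho),&\alpha\le1/2,
\end{cases}
\qquad\alpha\notin\{0,1\}.
\]

\begin{corollary}\label{cor:asymptotic}
Let $\rho,\sigma$ be as above and let $\varphi:(0,1)\to\mathbb R$. There are
measurements $M_n$ on $n$ copies with
$\limsup_n\frac1n\log Q_\alpha(M_n)\le\varphi(\alpha)$ for all $\alpha\in(0,1)$ if
and only if, for some $\tau\in\mathbb R$,
\begin{equation}\label{asymptotic condition}
\varphi(\alpha)\ge\max\{\psi(\alpha),\ \psi(1/2)+\tau(\alpha-1/2)\},
\qquad\alpha\in(0,1).
\end{equation}
In this case the $M_n$ can be chosen so that also
$\frac1n\log Q_\alpha(M_n)\to\psi(\alpha)$ for all $\alpha\notin[0,1]$. For convex
$\varphi$, the condition is equivalent to $\varphi\ge\psi$.
\end{corollary}
\begin{proof}
The fidelity of $n$ copies is $e^{n\psi(1/2)}$. Sufficiency and the second assertion
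follow from Theorem \ref{thm:tradeoff} with $\gamma=e^{n\tau}$. Conversely, each
$M_n$ satisfies \eqref{intro tradeoff} with some $\gamma=e^{n\tau_n}$. Since
$Q_\alpha(M_n)\le1$ on $(0,1)$, we have $|\tau_n|\le-2\psi(1/2)$. Any limit point of
$(\tau_n)_n$ satisfies \eqref{asymptotic condition}. For convex $\varphi\ge\psi$, we
take for $\tau$ a subgradient at $1/2$.
\end{proof}

\section{Conclusion}

We have shown that the order-independence of the asymptotically optimal measurement
in \cite{MO} has a single-copy counterpart, once the sandwiched divergences are
replaced by the measured ones. One measurement attains all orders
$\alpha\ge1/2$, and all purified-distance smooth max-relative entropies, within ten
bits and in any dimension. Across the order $1/2$ a choice has to be made before
measuring. Up to constants, that choice is a single number $\gamma$.

The constants have not been optimized, and \eqref{intro main} is informative only
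when the divergences exceed $\log625$. We do not know the best constant there, nor
whether the measurement can always be taken projective. Theorem \ref{thm:tradeoff}
also leaves out the two relative entropies, which are the derivatives of
$\log Q_\alpha$ at $\alpha=0$ and $\alpha=1$ up to sign. Theorem
\ref{thm:simultaneous} controls one of them at a time.

\end{document}
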